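# Tight Bi-Criteria Bounds for $D^\ell$ Sampling: From $3^\ell$ to $2^\ell$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much oversampling can improve $D^\ell$ sampling, the generalization of $k$-means++ to $\ell$th powers of an arbitrary metric. For $\beta k$ centers, the best known lower and upper bounds on the approximation ratio grow as $2^\ell$ and $3^\ell$. It is shown that the true base is a step function of $\beta$, namely the root $b>2$ of $(b-1)^{\lfloor\beta\rfloor+1}=b+1$. For fixed $\beta>1$, the ratio is $\Theta(b^\ell)$ if $\beta$ is not an integer and $\Theta(\ell b^\ell)$ if it is. In particular, it remains $\Theta(3^\ell)$ for all $1<\beta<2$, even in Euclidean space. For large $k$ and $\ell$, the best possible ratio $(1+o(1))2^\ell$ is reached at the sharp threshold $\beta=\sqrt{(\ell\ln 3)/2}$.

## 1 Introduction

Center-based clustering asks for $k$ centers that minimize the sum of $\ell$th powers of the distances from data points to their nearest centers. The case $\ell=1$ is $k$-medians, $\ell=2$ is $k$-means, and large $\ell$ approaches $k$-center. A standard algorithm for the whole family is $D^\ell$ sampling (Arthur and Vassilvitskii, 2007), in which each data point becomes the next center with probability proportional to its current cost.

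Wei (2016) proved that sampling $\beta k$ centers, $\beta>1$, gives expected cost at most
$$r_D^{(\ell)}\Bigl(1+\frac{\varphi}{\beta-1}\Bigr)\tag{1}$$
times the optimal cost with $k$ centers. Here $\varphi$ is the golden ratio, and $r_D^{(\ell)}=4^\ell$ in general metrics. Oversampling improves only the second factor in (1), although the first is usually much larger. The first factor bounds the cost of an optimal cluster after one center is drawn from it. Wei suggested that it should decrease once further centers from the same cluster are taken into account.

The present paper finds how far it decreases, by constructing hard datasets and proving matching upper bounds. For fixed $\beta$, the base of the exponential in $\ell$ depends only on $\lfloor\beta\rfloor$ (Theorem 1 and Corollary 1):

| $\beta$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[4,5)$ | $\to\infty$ |
|---|---|---|---|---|---|
| base | $3$ | $2.521$ | $2.353$ | $2.267$ | $\to2$ |

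Thus $1.01k$ and $1.99k$ centers have the same guarantee up to a constant, whereas $2k$ centers are exponentially better.

No amount of oversampling gives a ratio below $2^\ell$. The base above is $2+\Theta(1/\beta)$, which suggests that reaching $O(2^\ell)$ requires $\beta$ of order $\ell$. In fact $\beta\approx0.741\sqrt\ell$ is necessary and sufficient (Theorem 2).

Section 2 fixes notation. Section 3 states the results and compares them with earlier bounds, Section 4 proves them, and Section 5 describes what remains open.

### 1.1 Related Work

Arthur and Vassilvitskii (2007) proved the ratio $O(4^\ell\log k)$ for exactly $k$ centers. Constant-factor bi-criteria guarantees were obtained with constant probability by Aggarwal et al. (2009) and in expectation by Wei (2016). Makarychev et al. (2020) improved the dependence on $\beta$ and introduced an exponential-race formulation of the algorithm. Related continuous-time formulations are used below.

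The closest work is that of Kaplan and Naori (2026). For $t\ge k$ centers and $\ell>2$, they place the worst-case metric ratio in the interval
$$\bigl[\,2^\ell B_{k,t-k},\ (3^{\ell-1}+2^\ell)B_{k,t-k}\,\bigr].\tag{2}$$
The factor $B_{k,t-k}$ does not depend on $\ell$, and it is bounded when $t=\beta k$ with $\beta>1$ fixed. They also find the exact ratio for $\ell=1$. For $t=k=2$ and integer $\ell$, they give an instance on the line with ratio at least $3^\ell/4$. The base $3$ is therefore already known in the absence of oversampling. Like Wei, they point to later samples from the same cluster as a possible source of improvement. Reddy (2026) uses such samples to find the exact ratio for Euclidean $k$-means with $t=k$.

For large $\ell$, a point repeated $w^\ell$ times behaves like a point of weight $w$ in the weighted $k$-center problem. The greedy algorithm for that problem has ratio $3$ (Dyer and Frieze, 1985), compared with $2$ in the unweighted case (Gonzalez, 1985). This analogy guided the constructions below.

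## 2 Preliminaries

### 2.1 Problem Definition

The input consists of points $x_1,\dots,x_n$, possibly repeated, in a metric space $(\mathcal X,D)$, and an exponent $\ell\ge1$. Given a set of centers in $\mathcal X$, let $\delta(x)$ be the distance from $x$ to the nearest center. The potential of a set $\mathcal S$ of data points is $\phi(\mathcal S)=\sum_{x\in\mathcal S}\delta(x)^\ell$. We write $\phi$ for the potential of the whole dataset and $\phi^*$ for its optimal value with $k\ge2$ centers.

Fix an optimal clustering, or an arbitrarily good one if the optimum is not attained. For one of its $k$ clusters $\mathcal A$, with center $o$, put $r(x)=D(x,o)$ and $\phi^*(\mathcal A)=\sum_{x\in\mathcal A}r(x)^\ell$. The upper bound proofs use only $D(x,o)\le r(x)$. After an arbitrarily small increase of $r$, we may therefore assume $r(x)>0$ in those proofs.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

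### 2.2 $D^\ell$ Sampling Algorithm

The first center is a uniformly random data point. Each later center is the data point $x$ with probability $\delta(x)^\ell/\phi$. The algorithm stops after $t$ centers, or earlier if $\phi=0$. Its worst-case ratio is
$$R_\ell(k,t)=\sup\frac{\mathbb E[\phi]}{\phi^*},$$
where the supremum is over all metric spaces and datasets with $\phi^*>0$.

The ratio is non-increasing in $t$. If the data are the $n$ leaves of a star with unit edges, then $\phi=2^\ell(n-t)$ and $\phi^*\le n$. Letting $n\to\infty$ gives
$$R_\ell(k,t)\ge2^\ell\quad\text{for all }t.\tag{3}$$

### 2.3 An Existing Lemma

The following bound accounts for the first center.

**Lemma 1** (Arthur and Vassilvitskii, 2007, Lemma 5.1). *If a center is chosen uniformly from $\mathcal A$, then $\mathbb E[\phi(\mathcal A)]\le2^\ell\phi^*(\mathcal A)$.*

## 3 Main Results

For an integer $m\ge1$, let $b_m$ be the solution $b>1$ of
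$$(b-1)^m=\frac{b+1}{b-1}.\tag{4}$$
The left side increases with $b$ and the right side decreases, so the solution is unique. Moreover $3=b_1>b_2>\dots>2$ and $b_m\le1+3^{1/m}$.

**Theorem 1.** *Let $\ell\ge1$ and $t\ge k\ge2$. Write $t-1=m(k-1)+\Delta$ with integers $m\ge1$ and $0\le\Delta<k-1$, and put*
$$L=\begin{cases}1+\ln\frac{k-1}{\Delta+1},&m=1,\\[2pt] \min\bigl\{\ell,\ 1+\ln\frac{k-1}{\Delta+1}\bigr\},&m\ge2.\end{cases}$$

*(a) If $\Delta\le(1-\gamma)(k-1)$ for some $\gamma\in(0,1]$, then $R_\ell(k,t)\ge c(m,\gamma)\,b_m^\ell L$, where $c(m,\gamma)>0$ depends only on $m$ and $\gamma$. For $m=1$, this holds already for Euclidean datasets.*

*(b) In all cases, $R_\ell(k,t)\le Cm^3\,b_m^\ell L$.*

The best $k$-independent guarantee that can replace (1) follows up to a constant.

**Corollary 1.** *Fix $\beta>1$. With implied constants depending only on $\beta$,*
$$\sup_{k\ge2}R_\ell(k,\lceil\beta k\rceil)=\begin{cases}\Theta\bigl(b_{\lfloor\beta\rfloor}^\ell\bigr),&\beta\notin\mathbb Z,\\ \Theta\bigl(\ell\,b_\beta^\ell\bigr),&\beta\in\mathbb Z.\end{cases}$$

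*Proof.* For the upper bound, apply Theorem 1(b) with $t=1+\lfloor\beta(k-1)\rfloor\le\beta k$. Then $m=\lfloor\beta\rfloor$ and $\Delta+1>(\beta-m)(k-1)$. Hence $L$ is bounded for non-integer $\beta$, and $L\le\ell$ for integer $\beta$.

For the lower bound, take $t=\lceil\beta k\rceil$ and $k\to\infty$. Eventually $m=\lfloor\beta\rfloor$, and $\Delta/(k-1)\to\beta-m<1$. We always have $L\ge1$, and $L=\ell$ eventually if $\beta$ is an integer. ∎

The second theorem allows $\beta$ to grow with $\ell$. For $z\in(0,1]$, define
$$h(z)=1-z+z\ln z,\qquad N(z)=\int_0^zh(s)\,ds=z-\tfrac34z^2+\tfrac12z^2\ln z,$$
$$a(z)=\frac{z-z^2/2}{\sqrt{N(z)}},\qquad g(z)=\frac{h(z)}{\sqrt{N(z)}}.$$
The function $h$ decreases from $h(0)=1$ to $h(1)=0$, so $g(z)>0$ for $z<1$. The derivative of $a$ has the sign of $z(1-z)^2-\frac12z^3\ln z$, so $a$ increases from $0$ to $a(1)=1$.

**Theorem 2.** *Put $\Lambda=(\ell\ln3)/2$. Let $k,\ell\to\infty$, at arbitrary relative rates, with $t/(k\sqrt\Lambda)\to\alpha\in(0,\infty)$.*

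*(a) If $\alpha>1$, then $R_\ell(k,t)=(1+o(1))2^\ell$.*

*(b) If $\alpha\le1$ and $z$ solves $a(z)=\alpha$, then $R_\ell(k,t)=2^\ell\exp\bigl((g(z)+o(1))\sqrt\Lambda\bigr)$.*

### 3.1 Comparisons to Existing Results

Corollary 1 closes the exponential gap in (2) for every fixed $\beta>1$. For $\beta<2$ the upper end of (2) has the right order, and for $\beta\ge2$ neither end does. Consequently no bound that is a function of $\ell$ times a function of $(k,t)$, as in (1) and (2), can be tight up to a constant.

For $m=1$, the order of the upper bound in Theorem 1 already follows from Kaplan and Naori (2026), and the contribution is the lower bound. For Euclidean data and fixed $1<\beta<2$, it raises their $\Omega(2^{\ell/2})$ to the optimal $\Omega(3^\ell)$.

Theorem 1 also gives $R_\ell(k,k)=\Theta(3^\ell\log k)$ with absolute constants. For $k$-medians and Euclidean $k$-means, the coefficient of $\ln k$ equals the ratio $2$ of a single uniformly chosen center (Kaplan and Naori, 2026; Reddy, 2026). The analogous statement therefore fails for large $\ell$, where a uniform center has ratio at most $2^\ell$.

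These results concern the dependence on $\ell$. They do not improve the known numerical constants for $\ell=1$ or $\ell=2$.

## 4 Proofs

A *hit* on a cluster $\mathcal A$ is the selection of a center $x\in\mathcal A$ with probabilities $\delta(x)^\ell/\phi(\mathcal A)$. The key lemma is the analogue of $r_D^{(\ell)}$ for several hits.

**Lemma 2.** *Starting from a nonempty set of centers, add centers one at a time. At each step, the past determines whether the next center is a hit on $\mathcal A$ or is chosen in some other way. Let $\psi$ be the value of $\phi(\mathcal A)$ just after the $m$th hit, and let $\psi=0$ if there is no such hit. Then*
$$\mathbb E[\psi]\le2b_m^\ell\,\phi^*(\mathcal A).$$

Section 4.1 proves Lemma 2. Section 4.2 turns the extremal case of that proof into a family of datasets, from which Section 4.3 derives both lower bounds. Sections 4.4 and 4.5 prove the upper bounds. We write $u=k-1$ from now on.

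### 4.1 Proof of Lemma 2

For a cluster $\mathcal A$ with center $o$, define
$$\rho=\delta(o),\qquad\sigma=\Bigl(\frac{\phi^*(\mathcal A)}{|\mathcal A|}\Bigr)^{1/\ell},\qquad f=\Bigl(\frac{\phi(\mathcal A)}{\phi^*(\mathcal A)}\Bigr)^{1/\ell}.$$
Neither $\rho$ nor $f$ increases when a center is added. Since $|\delta(x)-\rho|\le r(x)$, Minkowski's inequality gives
$$(f-1)\sigma\le\rho\le(f+1)\sigma.\tag{5}$$

For a hit at $x$, put $Z=f\,r(x)/\delta(x)$, using the values before the hit. Conditionally on the past,
$$\mathbb E[Z^\ell]=\sum_{x\in\mathcal A:\ \delta(x)>0}\frac{r(x)^\ell}{\phi^*(\mathcal A)}\le1.\tag{6}$$
Furthermore $f\,r(x)=Z\delta(x)\le Z(\rho+r(x))$. If $Z<f$, the new value $\rho'$ therefore satisfies
$$\rho'\le r(x)\le\frac{Z}{f-Z}\,\rho\le\frac{Z(f+1)}{f-Z}\,\sigma.\tag{7}$$
Both fractions in (7) are decreasing in $f$.

Suppose that $m$ hits occur, with values $Z_1,\dots,Z_m$ and average $\bar Z$. Let $F$ be the value of $f$ after the last of them, and write $b=b_m$. We claim that
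$$F\le b\max\{1,\bar Z\}.\tag{8}$$

Assume $F>b$, and let $\mathcal J=\{j:Z_j<F/2\}$. Before each hit we have $f\ge F$. Apply the last bound in (7) to the first hit in $\mathcal J$, and the preceding bound to the other hits in $\mathcal J$. By (5), the final $\rho$ is at least $(F-1)\sigma$. Hence
$$\prod_{j\in\mathcal J}\Bigl(\frac F{Z_j}-1\Bigr)\le\frac{F+1}{F-1}<\frac{b+1}{b-1}=(b-1)^m.\tag{9}$$
This also holds if $\mathcal J$ is empty.

Define $\chi(s)=\ln(1/s-1)$ for $0<s\le1/2$ and $\chi(s)=0$ for $s>1/2$. This function is non-increasing. It is also convex, because its derivative $-1/(s(1-s))$ increases to $-4$ and then jumps to $0$. By Jensen's inequality and (9),
$$\chi(\bar Z/F)\le\frac1m\sum_{j=1}^m\chi(Z_j/F)<\ln(b-1)=\chi(1/b).$$
Thus $\bar Z/F>1/b$, which proves (8).

Set $Z_j=0$ if the $j$th hit does not occur. By (8) and convexity,
$$\psi\le b^\ell\Bigl(1+\frac1m\sum_{j=1}^mZ_j^\ell\Bigr)\phi^*(\mathcal A).$$
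Taking expectations and using (6) completes the proof. ∎

### 4.2 Chain Datasets

In the extremal case of the preceding proof, every $Z_j$ equals $1$, and successive hits move toward $o$ by a factor $f-1$. The following construction produces this behavior.

A *chain* of length $q$ is specified by costs $w_1,\dots,w_q>0$ and numbers $f_1\ge\dots\ge f_q\ge2$ such that
$$\prod_{j=1}^q(f_j-1)\le f_q+1.\tag{10}$$
Put $r_j=\prod_{i>j}(f_i-1)$, so that $r_0\ge r_1\ge\dots\ge r_q=1$. For $j\ge1$, put $\delta_j=f_jr_j=r_{j-1}+r_j$.

The chain has a hub $o$ and sites $s_1,\dots,s_q$. Site $s_j$ is joined to $o$ by an edge of length $r_j$, and to an anchor $x_0$ by an edge of length $\delta_j$. A *chain dataset* consists of $u$ chains that share only the anchor, with the shortest-path metric. Site $s_j$ has weight $w_j/\delta_j^\ell$, and the hubs carry no data.

We let the weight of the anchor tend to infinity, so that it is the first center with probability tending to $1$. Real weights are admissible for a lower bound on $R_\ell$. Indeed, the ratio is continuous in the weights and invariant under scaling them, so they can be approximated by integer multiplicities.

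**Lemma 3.** *Once the anchor is a center, site $s_j$ has potential exactly $w_j$ until one of $s_j,\dots,s_q$ in the same chain is chosen. Moreover, $\phi^*$ is at most the sum of $w_jf_j^{-\ell}$ over all sites.*

*Proof.* By (10), for all $i$ and $j$,
$$\delta_j-r_j\le r_0\le f_i+1\le\delta_i+r_i.$$
Hence no path $x_0,s_i,o,s_j$ is shorter than the direct edge, and $D(x_0,s_j)=\delta_j$. Any path to $s_j$ through the anchor therefore has length at least $\delta_j$. For $i<j$, the path $s_i,o,s_j$ has length $r_i+r_j\ge r_{j-1}+r_j=\delta_j$. This proves the first statement. For the second, place the $k$ centers at the anchor and the hubs. ∎

To run the algorithm after the anchor, give each site an independent Poisson process whose rate is its cost $w_j$. Accept an arrival with probability equal to the site's current potential divided by $w_j$. The accepted arrivals have the law of $D^\ell$ sampling. We let this process continue beyond the $t$th center.

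Call $s_j$ a *record* if its first arrival precedes all arrivals at $s_{j+1},\dots,s_q$. This has probability
$$p_j=\frac{w_j}{w_j+\dots+w_q}.$$
By Lemma 3, a record keeps its full potential until its first arrival, and it is chosen at that moment.

At most $t-1$ records are among the first $t$ centers, and every other record contributes at least $\min_jw_j$ to the final potential. Taking $u$ copies of one chain of length $q\ge2$ therefore gives
$$R_\ell(k,t)\ge\frac{\min_jw_j}{\sum_jw_jf_j^{-\ell}}\Bigl(\sum_{j=1}^qp_j-\frac{t-1}u\Bigr).\tag{11}$$

### 4.3 Proofs of the Lower Bounds

#### 4.3.1 Proof of Theorem 1(a)

A *long chain* has length $m+1$ and $f_j=b_m$ for all $j$. A *short chain* has length $m$ and, if $m\ge2$, has $f_j=b_{m-1}$ for all $j$. Both satisfy (10) with equality by (4). If $m=1$, a short chain is a single site with, say, $f_1=2$. It contributes nothing to $\phi^*$, because its center can be placed on the site instead of the hub.

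First take $u$ long chains with $w_j=\lambda^{m+1-j}$, where $\lambda=2m/\gamma$. Then $p_j\ge1-1/\lambda$ and $p_{m+1}=1$, so $\sum_jp_j\ge m+1-\gamma/2$. Since $(t-1)/u\le m+1-\gamma$, inequality (11) yields
$$R_\ell(k,t)\ge\frac{\gamma}{4\lambda^m}\,b_m^\ell.\tag{12}$$

To gain the factor $L$, we use a few long chains to absorb the spare centers and many short chains that are expensive to leave unfinished. If $m=1$, put $J=2(\Delta+1)$. If $m\ge2$, put
$$\varepsilon_m=\frac{\ln(b_{m-1}/b_m)}{m+1},\qquad J=\max\bigl\{2(\Delta+m),\ \lceil ue^{-\varepsilon_m\ell}\rceil\bigr\}.$$
In either case,
$$J\le2m(\Delta+1),\qquad\text{or else}\qquad m\ge2\ \text{ and }\ J\le2ue^{-\varepsilon_m\ell}.\tag{13}$$
If $J>u/2$, then (13) bounds $L$ by a function of $m$, and (12) suffices.

Assume $J\le u/2$, and put $p=J/(16mu)$ and $\kappa=\ln(1/p)$. By (13), $\kappa\ge c(m)L$ for some $c(m)>0$. The dataset consists of

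- $J$ long chains with $w_j=(24m)^{m+2-j}$, and
- $u-J$ short chains with $w_j=\kappa p^{\,j-m}$.

*Cost of the algorithm.* Call a site *bad* if it is not a record or has no arrival by time $1$. The expected number of bad sites is at most $(2m+1)/(24m)\le1/8$ in a long chain and at most $2mp=J/(8u)$ in a short chain. The total expectation is thus at most $J/4$. There are $mu+J$ sites, so if at most $J-\Delta$ are bad, the $t$th center is chosen by time $1$.

Fix a short chain. With probability $e^{-\kappa}=p$, its last site has no arrival by time $1$. Independently, with probability at least $1/2$, the other chains contain at most $J/2$ bad sites. If both events occur, there are at most $J/2+m\le J-\Delta$ bad sites in all. The last site of the fixed chain then still has potential $\kappa$ when the algorithm stops. Summing over the short chains,
$$\mathbb E[\phi]\ge\frac{(u-J)p\kappa}2\ge\frac{\kappa J}{64m}.\tag{14}$$

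*Optimal cost.* By Lemma 3, the long chains contribute at most $2(24m)^{m+1}Jb_m^{-\ell}$ to $\phi^*$. For $m\ge2$, the short chains contribute at most
$$2u\kappa p^{1-m}b_{m-1}^{-\ell}\le Jp^{-m-1}b_{m-1}^{-\ell}\le(16m)^{m+1}Jb_m^{-\ell},$$
where we used $\kappa\le1/p$ and $p\ge e^{-\varepsilon_m\ell}/(16m)$. Dividing (14) by the resulting bound on $\phi^*$ proves the claim.

*The Euclidean case.* For $m=1$, place the anchor at the origin and each chain on its own coordinate axis. A long chain has $s_2,o,s_1$ at coordinates $3,4,6$, and a short chain has its site at coordinate $2$. The distances $\delta_j$, and the distances within each long chain, are as before. Every site is closer to the origin than to any site on another axis. Thus the potentials in Lemma 3 and the bound on $\phi^*$ are unchanged, and so is the proof. ∎

#### 4.3.2 Lower bound in Theorem 2

For a fixed $z\in(0,1]$, both this subsection and Section 4.5 use the quantities
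$$Q=\sqrt{\Lambda/N(z)},\qquad y_*=Qh(z)=g(z)\sqrt\Lambda,\qquad I(z)=\int_0^zs\ln\frac1s\,ds=\frac{z^2}4-\frac{z^2}2\ln z.$$
Direct substitution gives
$$zh(z)+I(z)=N(z),\qquad N(z)+I(z)=z-z^2/2.\tag{15}$$

Suppose that $z<1$ and $a(z)>\alpha$. Let $q=\lfloor zQ\rfloor$, and define
$$K_{q+1}=0,\qquad K_q=2^\ell e^{y_*},\qquad K_j=\frac QjK_{j+1}\quad(1\le j<q).$$
Take the chain with $w_j=K_j-K_{j+1}$ and $f_j=K_j^{1/\ell}$.

We first check (10). The function $s\ln(Q/s)$ is concave and non-negative on $[0,zQ]$, so its sum over $s=1,\dots,q-1$ is at most its integral $Q^2I(z)$. Using $f-1\le(f/2)^2$ and (15),
$$\frac\ell2\sum_{j=1}^q\ln(f_j-1)\le\sum_{j=1}^q\ln\frac{K_j}{2^\ell}=qy_*+\sum_{i=1}^{q-1}i\ln\frac Qi\le Q^2N(z)=\Lambda.$$
The product in (10) is therefore at most $3\le f_q+1$.

Next, $p_j=w_j/K_j\ge1-j/Q$, so
$$\sum_jp_j\ge Q(z-z^2/2)-O(1)=a(z)\sqrt\Lambda-O(1).$$
We also have $w_j\ge(1-z)K_q$ and $\sum_jw_jf_j^{-\ell}\le q=O(\sqrt\Lambda)$. Since $(t-1)/u=(\alpha+o(1))\sqrt\Lambda$, inequality (11) gives
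$$R_\ell(k,t)=\Omega\bigl(2^\ell e^{g(z)\sqrt\Lambda}\bigr).$$
For $\alpha<1$, let $z$ decrease to the solution of $a(z)=\alpha$. For $\alpha\ge1$, the required lower bound is (3). ∎

### 4.4 Proof of Theorem 1(b)

We modify the division into covered and uncovered clusters used by Arthur and Vassilvitskii (2007) and Wei (2016). The cluster of the first center is *saturated* immediately. Each of the other $u$ clusters becomes saturated at its $m$th hit. Let $\mathcal V$ and $\mathcal U$ be the unions of the saturated and unsaturated clusters.

A center drawn from an already saturated cluster is a *miss*. Let $M$ be the number of misses and $U$ the final value of $\phi(\mathcal U)$. After $t$ centers, the unsaturated clusters together lack $mu-(t-1-M)=M-\Delta$ hits. Hence, if $U>0$, then $M\ge\Delta+1$ and at most $M$ clusters are unsaturated.

Let $\Psi$ be the sum, over clusters that become saturated, of their potentials just after saturation. Then $\phi(\mathcal V)\le\Psi$ at all times, and the final potential is at most $\Psi+U$.

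#### 4.4.1 A clock representation

Give each of the $u$ initially unsaturated clusters $m$ independent standard exponential *gaps*, with sum $\Gamma_{\mathcal A}$. Give $\mathcal V$ an infinite sequence of independent gaps, with partial sums $T_1<T_2<\cdots$.

Time starts after the first center. The clock of an unsaturated cluster $\mathcal A$ advances at speed $\phi(\mathcal A)$, and the clock of $\mathcal V$ at speed $\phi(\mathcal V)$. Whenever a clock completes a gap, a center is drawn from the corresponding set with $D^\ell$ weighting, using fresh randomness. By memorylessness, the centers have the law of $D^\ell$ sampling.

Conditionally on all the gaps, the past determines which set is sampled next, and the draw within that set still has $D^\ell$ weighting. Lemmas 1 and 2 therefore apply under this conditioning and give
$$\mathbb E[\Psi\mid\text{gaps}]\le2b_m^\ell\phi^*.\tag{16}$$

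Let $\tau$ be the time of the $t$th center. Let $G_j$ be the sum of the $j$ largest $\Gamma_{\mathcal A}$, or of all of them if $j>u$. Cluster potentials never increase, so on the event $U>0$,
$$\tau U\le G_M,\qquad T_M\le\tau\Psi.\tag{17}$$

The following elementary estimates are proved in Appendix A.

**Lemma 4.**

1. *$\mathbb E[\sup_{i\ge2}i/T_i]\le C$.*
2. *Among $v$ random variables, each a sum of at most $m$ independent gaps, the average of the $j\le v$ largest has expectation at most $C(m+\ln(v/j))$.*
3. *If $X$ is the maximum of $q\ge2$ independent gaps, then $\mathbb E[1/X]\le C/\ln q$.*
4. *If $S$ is the sum of the $\lceil u/2\rceil$ smallest of $u\ge16$ independent gaps, then $\mathbb E[S^{-2}]\le C/u^2$.*

#### 4.4.2 The unsaturated clusters

We bound $U$ separately in three ranges of $M$. The notation $\mathbb E[U;\mathcal E]$ means the expectation of $U$ times the indicator of $\mathcal E$.

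**Lemma 5.** *Let $1\le j\le u$ be an integer.*

*(a) $\mathbb E[U;\,M\ge\max\{j,2\}]\le C(m+\ln(u/j))\,b_m^\ell\phi^*$.*

*(b) $\mathbb E[U;\,M=1]\le Cm^3(1+\ln u)\,b_m^\ell\phi^*$.*

*(c) If $m\ge2$, $u\ge16$ and $j\le u/2$, then $\mathbb E[U;\,M\le j]\le Cm\sqrt{j/u}\;3^\ell\phi^*$.*

*Proof.* (a) The sequence $G_i/i$ is non-increasing. On the stated event, (17) therefore gives
$$U\le\Psi\,\frac{G_j}j\,\sup_{i\ge2}\frac i{T_i}.$$
The last two factors are independent functions of the gaps. Apply (16) and parts 1 and 2 of Lemma 4.

(b) As in Dasgupta (2013), the miss is charged the average potential of the remaining clusters. If $M=1$ and $U>0$, then $\Delta=0$ and exactly one cluster ends unsaturated. Call it the survivor.

Condition on the sequence of centers through the first miss, and suppose that this miss is center $s+1$. Let $v$ be the number of unsaturated clusters at that point and $w$ their average potential. They lack $t-s$ hits in total, so $v\ge(t-s)/m$. Writing $\phi_s$ for the potential after $s$ centers, we obtain
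$$w\le\frac{m\,\phi_s}{t-s}.$$

Call an unsaturated cluster heavy if its potential at that point exceeds $2w$, and light otherwise. A light survivor has $U\le2w$. If there is a heavy cluster, the number $q$ of light clusters satisfies $q>v/2$ and $q\ge2$.

Generate the rest of the run with fresh clocks. Let $\Gamma'_{\mathcal A}$ be the sum of the gaps that $\mathcal A$ still needs, and let $\tau'$ be the remaining time. If the survivor is heavy, then all light clusters become saturated, so
$$2w\tau'\ge\max_{\text{light}}\Gamma'_{\mathcal A},\qquad\tau'U\le\max_{\text{heavy}}\Gamma'_{\mathcal A}.$$
These two maxima are independent. By parts 2 and 3 of Lemma 4, a heavy survivor contributes at most $Cw(m+\ln v)/\ln q\le Cmw$ to the conditional expectation.

Given the first $s$ centers, the next is a miss with probability $\phi_s(\mathcal V)/\phi_s$. Summing over $s$,
$$\mathbb E[U;\,M=1]\le Cm^2\sum_{s=1}^{t-1}\frac{\mathbb E[\phi_s(\mathcal V)]}{t-s}\le Cm^2(1+\ln(mu))\,\mathbb E[\Psi].$$
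The claim follows from (16).

(c) Let $\Psi_1$ be the sum of the potentials of the $u$ clusters just after their first hits, omitting clusters that are never hit. Lemma 2 with one hit gives $\mathbb E[\Psi_1\mid\text{gaps}]\le2\cdot3^\ell\phi^*$.

If $U>0$ and $M\le j$, then at least $\lceil u/2\rceil$ of these clusters are saturated. Each of them completed its second gap at a speed no greater than its potential after the first hit. Hence $\tau\Psi_1\ge S$, where $S$ is the sum of the $\lceil u/2\rceil$ smallest second gaps. By (17), $U\le\Psi_1G_j/S$.

We have $\mathbb E[G_j^2]\le j\sum_{\mathcal A}\mathbb E[\Gamma_{\mathcal A}^2]=ju\,m(m+1)$. The Cauchy–Schwarz inequality and part 4 of Lemma 4 give $\mathbb E[G_j/S]\le Cm\sqrt{j/u}$, which proves the claim. ∎

#### 4.4.3 Completing the proof

Apply Lemma 5(a) with $j=\Delta+1$, and also Lemma 5(b) if $\Delta=0$. Together with (16), this gives
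$$\mathbb E[\phi]\le Cm^3\Bigl(1+\ln\frac u{\Delta+1}\Bigr)b_m^\ell\phi^*.$$

It remains to replace the parenthesis by $\ell$ when $m\ge2$. This is immediate if $u<16e^\ell$. Otherwise take $j=\lfloor ue^{-\ell}\rfloor$. By Lemma 5(a), the event $M\ge j$ contributes at most $C(m+\ell)b_m^\ell\phi^*$ to $\mathbb E[U]$. By Lemma 5(c), the event $M\le j$ contributes at most $Cm(3/\sqrt e)^\ell\phi^*$. Since $3/\sqrt e<2<b_m$, the theorem follows. ∎

### 4.5 Proof of the Upper Bounds in Theorem 2

A hit on an expensive cluster makes progress in two ways. It brings the nearest center closer to $o$, as in Lemma 2. It also makes cheap every point that is farther from $o$ than the new center. We combine the two effects in a single progress measure.

#### 4.5.1 A progress measure

Fix $z\in(0,1]$, and let $Q$ and $y_*$ be as in Section 4.3.2. Put $\omega=\ell^{1/8}$. For $s\ge0$, define $\theta(s)\in[0,1]$ by $Qh(\theta(s))=\min\{s,Q\}$. Then $\theta$ is non-increasing and $\theta(y_*)=z$. Let
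$$W(y)=\int_{y_*}^{\max\{y,y_*\}}\theta(s)\,ds.$$
This function is non-decreasing, and it is concave on $[y_*,\infty)$. The substitution $s=Qh(\theta)$ shows that $0\le W\le QI(z)$.

For a cluster $\mathcal A$, with $\rho$ and $\sigma$ as in Section 4.1, put $\tilde\rho=\max\{\rho,\sigma\}$ and
$$y=\ln\frac{\phi(\mathcal A)}{2^\ell\phi^*(\mathcal A)},\qquad V=\frac\ell2\ln\frac{\tilde\rho}\sigma,\qquad P=\frac{\min\{V,\ \Lambda+\ell^{3/4}\}}Q+W(y).$$
The quantity $P$ never increases when a center is added. By (15),
$$0\le P\le Q\bigl(N(z)+I(z)\bigr)+O(\ell^{1/4})=(a(z)+o(1))\sqrt\Lambda.\tag{18}$$

The next lemma compares the decrease of $P$ at a hit with a standard exponential variable.

**Lemma 6.** *Fix $\mu>0$. Suppose that $y\ge y_*+\omega^2$, and let $P'$ be the value of $P$ after a hit on $\mathcal A$. Then*
$$\mathbb E\bigl[e^{-\mu(P-P')}\bigr]\le\frac1{1+\mu}+o(1)$$
*as $\ell\to\infty$, uniformly over datasets and current centers.*

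*Proof.* We distinguish whether $V$ exceeds its cap.

*Case $V>\Lambda+\ell^{3/4}$.* By (6), with probability at least $1-1/\ell$ we have $Z\le\ell^{1/\ell}<2\le f$. Then (7) gives $\rho'\le3\sigma Z/(2-Z)$, so the new value of $V$ is at most $\Lambda+O(\ln\ell)$. On this event $P-P'=\Omega(\ell^{1/4})$. The expectation is therefore $o(1)$.

*Case $V\le\Lambda+\ell^{3/4}$.* Write $\theta=\theta(y)$ and $\eta=\min\{y,Q\}-\omega$. For large $\ell$ we have $\min\{y,Q\}\ge\omega^2$, and hence
$$\eta/Q\ge(1-1/\omega)\,h(\theta).\tag{19}$$

Put $\tilde r(x)=\max\{r(x),\sigma\}$, so that $\sum_{x\in\mathcal A}\tilde r(x)^\ell\le2\phi^*(\mathcal A)$. Whenever some center lies within distance $d$ of $o$, the points with $\tilde r(x)\ge de^{-2\eta/\ell}$ have total potential at most
$$2\bigl(1+e^{2\eta/\ell}\bigr)^\ell\phi^*(\mathcal A)=2^{\ell+1}e^\eta\cosh^\ell(\eta/\ell)\,\phi^*(\mathcal A)\le\zeta\,\phi(\mathcal A).\tag{20}$$
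Here $\phi(\mathcal A)$ is the value before the hit, $\zeta=2e^{Q^2/(2\ell)-\omega}=o(1)$, and we used $\cosh s\le e^{s^2/2}$.

Assign $x\in\mathcal A$ to level $j\ge1$ if
$$j\eta<\frac\ell2\ln\frac{\tilde\rho}{\tilde r(x)}\le(j+1)\eta,$$
and assign all remaining points to level $0$. Let $F_j$ be the fraction of $\phi(\mathcal A)$ on levels $j$ and above. For $j\ge1$, put
$$S_j=\min\{1,\ \zeta+F_j\},\qquad\pi_j=1-S_{j+1}/S_j.$$
Applying (20) with $d=\tilde\rho$ shows that $S_1=1$. Also $S_j=\zeta$ for all large $j$.

Suppose that the hit $x$ has level $j\ge1$. Then $V$ decreases by at least $j\eta$. By (20) with $d=\tilde r(x)$, levels $0,\dots,j$ retain potential at most $\zeta\phi(\mathcal A)$. Thus $y$ decreases by at least $\ln(1/S_{j+1})$, a number that is at most $\omega\le y-y_*$. By the monotonicity and concavity of $W$, and by (19),
$$P-P'\ge\frac{j\eta}Q+\theta\ln\frac1{S_{j+1}}\ge\Bigl(1-\frac1\omega\Bigr)\sum_{i=1}^j\Bigl(h(\theta)+\theta\ln\frac{S_i}{S_{i+1}}\Bigr)\ge\Bigl(1-\frac1\omega\Bigr)\sum_{i=1}^j\pi_i.$$
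The last step uses $1-e^{-\lambda}\le h(\theta)+\theta\lambda$. This is the tangent-line bound at $\lambda=\ln(1/\theta)$, and it is trivial for $\theta=0$.

Level $j$ is hit with probability $F_j-F_{j+1}\ge S_j\pi_j$, and $\sum_{j\ge1}S_j\pi_j=1-\zeta$. Put $\nu=\mu(1-1/\omega)$. Since $P'\le P$ always,
$$\mathbb E\bigl[e^{-\mu(P-P')}\bigr]\le\zeta+\sum_{j\ge1}S_j\pi_je^{-\nu(\pi_1+\dots+\pi_j)}.$$
To bound the sum, let $A_j=S_je^{-\nu(\pi_1+\dots+\pi_{j-1})}$. Then $A_1=1$ and
$$A_j-A_{j+1}=S_je^{-\nu(\pi_1+\dots+\pi_j)}\bigl(e^{\nu\pi_j}-1+\pi_j\bigr)\ge(1+\nu)\,S_j\pi_je^{-\nu(\pi_1+\dots+\pi_j)}.$$
By telescoping, the sum is at most $1/(1+\nu)$. ∎

#### 4.5.2 Three phases

Let $z\in(0,1]$ satisfy $a(z)<\alpha$, and fix $\varepsilon>0$ with $a(z)+3\varepsilon<\alpha$. For large $k$ and $\ell$, the following phases use at most $t$ centers in total.

*Phase 1.* Select $1+m(k-1)$ centers, where $m=\lfloor\varepsilon\sqrt\Lambda\rfloor$. Theorem 1(b) and $b_m\le2\cdot3^{1/m}$ give
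$$\mathbb E[\phi]\le2^\ell e^{O(\sqrt\Lambda)}\phi^*.\tag{21}$$

*Phase 2.* Select $t_2=\lceil(a(z)+\varepsilon)k\sqrt\Lambda\rceil$ more centers. Put $\Phi=2^\ell e^{y_*+2\omega^2}\phi^*$. While $\phi>\Phi$, the clusters with $y<y_*+\omega^2$ are sampled with total probability at most $e^{-\omega^2}$. At each such step, the bound of Lemma 6 therefore also holds for the decrease in the sum of $P$ over all clusters.

By (18), the total decrease of this sum is at most $(a(z)+o(1))k\sqrt\Lambda$. Iterating the bound over $t_2$ steps and applying Markov's inequality gives, for every outcome of Phase 1,
$$\Pr[\phi>\Phi\text{ after Phase 2}]\le\exp\Bigl(k\sqrt\Lambda\,\bigl[\mu a(z)-(a(z)+\varepsilon)\ln(1+\mu)+o(1)\bigr]\Bigr).$$
For a sufficiently small fixed $\mu$, this is $e^{-\Omega(k\sqrt\Lambda)}$. On this event, we bound $\phi$ by its value after Phase 1. Since $k\to\infty$, it follows from (21) that eventually
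$$\mathbb E[\phi]\le2\Phi=2^\ell\exp\bigl((g(z)+o(1))\sqrt\Lambda\bigr)\phi^*.\tag{22}$$
If $\alpha\le1$, letting $z$ increase to the solution of $a(z)=\alpha$ proves part (b).

*Phase 3.* If $\alpha>1$, take $z=1$, so that $y_*=0$, and select $t_3=\lfloor\varepsilon k\sqrt\Lambda\rfloor$ more centers. Define the excess of a point by $e(x)=\max\{\delta(x)^\ell-(2r(x))^\ell,\,0\}$, and let $\Xi=\sum_xe(x)$. Then $\Xi\le\phi\le2^\ell\phi^*+\Xi$.

A point $x$ is chosen with probability at least $e(x)/\phi$. Choosing it removes the excess of every $x'$ in the same cluster with $r(x')\ge r(x)$, because $D(x,x')\le2r(x')$. The expected decrease of $\Xi$ in one step is therefore at least
$$\frac1{2\phi}\sum_{\mathcal A}\Bigl(\sum_{x\in\mathcal A}e(x)\Bigr)^2\ge\frac{\Xi^2}{2k\,(2^\ell\phi^*+\Xi)}.$$

Put $\xi=\mathbb E[\Xi]/(2^\ell\phi^*)$. By Jensen's inequality, each step decreases $\xi$ by at least $\xi^2/(2k(1+\xi))$. The function $1/\xi-\ln\xi$ is convex with derivative $-(1+\xi)/\xi^2$. It therefore grows by at least $1/(2k)$ per step, unless $\xi$ reaches $0$.

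By (22), $\xi\le2e^{2\omega^2}$ at the start of Phase 3. At its end, either $\xi=0$ or
$$\frac1\xi-\ln\xi\ge\frac{t_3}{2k}-2\omega^2-\ln2\longrightarrow\infty.$$
Hence $\xi\to0$ and $\mathbb E[\phi]\le(1+o(1))2^\ell\phi^*$, which proves part (a). ∎

## 5 Conclusion and Future Work

Drawing several centers from one optimal cluster does reduce the leading factor in (1), as Wei anticipated. The base of the exponential falls from $3$ to $2$, but only at integer values of $\beta$. The full benefit is obtained once $\beta$ passes $\sqrt{(\ell\ln3)/2}$.

Two questions remain. First, the constant in Theorem 1(a) vanishes as $\gamma\to0$, so the ratio immediately before each step is not determined. Second, the lower bounds for $\beta\ge2$ use graph metrics. The upper bounds show that the Euclidean base also drops at $\beta=2$, but its values from that point on are unknown.

## References

A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for $k$-means clustering. In *APPROX*, 2009.

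D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. In *SODA*, 2007.

S. Dasgupta. Lecture 3: Algorithms for $k$-means clustering. Lecture notes, UC San Diego, 2013.

M. E. Dyer and A. M. Frieze. A simple heuristic for the $p$-centre problem. *Operations Research Letters*, 3:285–288, 1985.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.

K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. In *NeurIPS*, 2020.

A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.

A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

D. Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. arXiv:1605.04986, 2016.

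## A Proof of Lemma 4

*Part 1.* We have $\Pr[T_i\le i/x]\le(i/x)^i/i!\le(e/x)^i$. For $x\ge2e$, a union bound over $i\ge2$ shows that the supremum exceeds $x$ with probability at most $2(e/x)^2$. Integrating over $x$ proves the claim.

*Part 2.* For any $s$, the sum of the $j$ largest variables $\Gamma$ is at most
$$js+\sum\max\{\Gamma-s,0\}\le js+\sum e^{(\Gamma-s)/2}.$$
Each variable satisfies $\mathbb E[e^{\Gamma/2}]\le2^m$. With $s=2\ln(2^mv/j)$, the expected average is at most $s+1$.

*Part 3.* Split the integral
$$\mathbb E[1/X]=\int_0^\infty(1-e^{-x})^q\,x^{-2}\,dx$$
at $x_*=(\ln q)/2$. Since $1-e^{-x}\le x$, it is at most $x_*(1-q^{-1/2})^{q-2}+1/x_*\le C/\ln q$.

*Part 4.* The order statistics of $u$ independent gaps are jointly distributed as the partial sums of $E_i/(u-i+1)$, where the $E_i$ are independent standard exponentials (Rényi, 1953). With $v=\lceil u/2\rceil$, the variable $S$ is thus distributed as
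$$\sum_{i=1}^v\frac{v-i+1}{u-i+1}\,E_i.$$
The first $q=\lceil u/4\rceil\ge4$ coefficients are at least $1/4$. Consequently
$$\mathbb E[S^{-2}]\le16\,\mathbb E\bigl[(E_1+\dots+E_q)^{-2}\bigr]=\frac{16}{(q-1)(q-2)}\le\frac C{u^2}.\qquad∎$$
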